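# Multitaper Analysis of Latent Spectra from Logarithmically Many Spiking Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rhythms that drive a neuron are seen only through its spikes, and recovering their spectrum requires repeated trials. For a latent process bounded by $B$ and observed through a logistic link over $K$ time bins and $L$ trials, Rupasinghe and Babadi bounded the excess bias and standard deviation of a multitaper estimator by $O(K\log L/\sqrt L)$. In this paper, we construct an estimator whose excess bias is exponentially small in $L$, and we prove matching lower bounds. With $P$ tapers and a bounded spectrum, the minimax error relative to direct observation is of order $1/\sqrt{PL}$ once $L$ passes a sharp threshold $\log K/(2\mathcal E(0))$. The constant $\mathcal E(0)$ is defined by convex programs and is of order $e^{-B}$ for large $B$. Below the threshold, we determine the exact exponent of the minimax error.

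## I. Introduction

Spike trains carry indirect evidence of the oscillations in a neural circuit. For directly recorded signals, the multitaper method [2] is a standard spectral estimator with a well-developed finite-sample theory [3], [4]. For spiking data, latent spectra have been estimated by state-space smoothing [5] and by likelihood methods [6], [7].

Rupasinghe and Babadi [1] quantified the cost of observing spikes in place of the latent process. Their main theorem concerns the multitaper estimate of the logit of the trial average. Its error terms vanish when $L/\log^2L\gg K^2$. We know of no sharper guarantee, and of no lower bound, for this nonparametric model.

Several relevant tools come from functional estimation. Removing bias by estimating a polynomial approximant is a standard device [8], [9]. Harmonic numbers have served in place of logarithms in entropy estimation [10], [11], and sequential sampling gives exactly unbiased log-odds estimates [12]. Minimax rates for binomial mixtures with independent units are studied in [13]–[15]. Our lower bounds use the duality between bias–variance trade-offs and two-point testing developed in [16], [17].

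The closest work with temporal dependence is that of Shirota [18], on covariances of powers of a latent probability with a fixed number of trials. It couples moment-matched perturbations through a hidden common sign, and it uses sparse sums of tensor products, an idea going back to Smolyak [19]. Both devices also appear below. Our target, however, is not a polynomial in the spiking probabilities, and the question is how $L$ must grow with $K$.

In this work, we answer that question. We replace the condition $L/\log^2L\gg K^2$ by $L\gtrsim\log K$, identify the optimal constant, and find the minimax error exponent whenever $L$ is proportional to $\log K$.

Section II sets up the problem and Section III constructs the estimator. Section IV states the results and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

Let $x=(x_1,\dots,x_K)^\top$ be the latent process and let $\lambda(x)=1/(1+e^{-x})$. Given $x$, the spikes $n_k^{(l)}\sim\operatorname{Bernoulli}(\lambda(x_k))$, $1\le l\le L$, are independent. The counts $n_k=\sum_l n_k^{(l)}$ are sufficient, so we consider estimators based on them.

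For real orthonormal tapers $\nu^{(1)},\dots,\nu^{(P)}$ and a frequency $\omega$, the direct multitaper estimate is

$$
S^{\sf mt}=\frac1P\sum_{p=1}^P\Big|\sum_{k=1}^K\nu^{(p)}_kx_ke^{-i\omega k}\Big|^2=x^\top Mx,\qquad M_{kl}=\frac1P\sum_{p=1}^P\nu_k^{(p)}\nu_l^{(p)}\cos(\omega(k-l)).
$$

For a stationary process, it estimates the power spectral density (PSD) $S(\omega)=\sum_h\operatorname{Cov}(x_0,x_h)e^{-i\omega h}$. Under classical conditions, its own fluctuations are of order $P^{-1/2}$.

We measure an estimator $\widehat S$ by its *excess error*

$$
\|\widehat S-S^{\sf mt}\|_2=\big(\mathbb E|\widehat S-S^{\sf mt}|^2\big)^{1/2}.
$$

The variance bound of [1] is obtained by bounding this quantity, conditionally on an event.

We write $b_{N,j}(\lambda)=\binom Nj\lambda^j(1-\lambda)^{N-j}$. The interval $\mathcal I=[\lambda(-B),\lambda(B)]$ has length $\tau=\tanh(B/2)$. We also set

$$
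q=\tanh(B/4),\qquad G_B=\log(1/q),\qquad v_B=\log(1+q^2),\qquad c_B=\log(1+e^{-B}),
$$

so that $\tau=2q/(1+q^2)$. For scalar $x$, the symbols $\mathbb E_x$ and $\operatorname{Var}_x$ refer to a $\operatorname{Binomial}(L,\lambda(x))$ count.

## III. Debiased Multitaper Estimate of the Spectrum

### A. Estimating $x_k$ and $x_k^2$ from One Count

A *seed* of order $N$ is a function $r:\{0,\dots,N\}\to\mathbb R$ with $r(0)=r(N)=1$. Define

$$
Q_r=\sum_jr(j)b_{N,j},\qquad \beta(r)=\max_{\mathcal I}|Q_r|,\qquad s(r)^2=\max_{\mathcal I}\sum_jr(j)^2b_{N,j}.
$$

A seed is *normalized* if $r(j)=r(N-j)$ and $|Q_r|\le1$ on $[0,1]$.

Take $N=L+1$ and $w_j=1/j+1/(N-j)$. For a function $u$ on $\{0,\dots,N\}$ with $u(0)=u(N)=0$, define $\mathcal Ju$ on $\{0,\dots,L\}$ by

$$
\mathcal Ju(j)-\mathcal Ju(j-1)=w_ju(j)\quad(1\le j\le L),\qquad \mathbb E_{x=0}\,\mathcal Ju=0.
$$

Given a normalized seed, we estimate $x_k$ by $g(n_k)$ and $x_k^2$ by $f(n_k)$, where

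$$
g=\mathcal J(1-r),\qquad f=2\mathcal Ju,\qquad u(j)=\bar g(j)-g(L)\Big(\frac{2j}N-1\Big)r(j).\tag{1}
$$

Here $\bar g(j)=\frac jNg(j-1)+(1-\frac jN)g(j)$, with terms of zero weight omitted. The symmetry of $r$ gives $g(L-j)=-g(j)$, so $u(0)=u(N)=0$ as required.

The *harmonic seed* $r=\mathbf 1_{\{0,N\}}$ gives $g(n)=H_n-H_{L-n}$, where $H_n=\sum_{j=1}^n1/j$. It does not depend on $B$.

### B. The Proposed Estimator

We use $g$ off the diagonal of $M$ and $f$ on it:

$$
\widehat S^{\sf mt}=\sum_{k\ne l}M_{kl}\,g(n_k)g(n_l)+\sum_kM_{kk}f(n_k).\tag{2}
$$

This is the multitaper estimate of the sequence $g(n_k)$, plus a correction that does not depend on $\omega$.

### C. The Bias–Variance Exponent

The quantity $\beta(r)$ controls the bias of (1), and $s(r)$ controls its variance. The best seeds therefore solve a convex program. For $v>-c_B/2$, let

$$
\beta_N(v)=\min\{\beta(r):s(r)\le e^{vN}\},\qquad \mathcal E(v)=\lim_{N\to\infty}-\frac1N\log\beta_N(v).\tag{3}
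$$

**Proposition 1.** *The limit in (3) exists and equals the supremum over feasible $N$. The function $\mathcal E$ is nondecreasing, concave and continuous. It satisfies $c_B\le\mathcal E\le G_B$, and $\mathcal E(v)=G_B$ for $v\ge v_B$. Moreover,*

$$
\mathcal E(0)\ge\frac{c_B(G_B+2v_B)}{c_B+2v_B},\qquad\text{and}\qquad\mathcal E(0)\le32e^{-B}\ \text{ if } B\ge\log3.
$$

*Proof.* See Appendix A. ∎

In particular, $\mathcal E(0)=(1-O(B^2))G_B$ as $B\to0$, and $\mathcal E(0)\asymp e^{-B}$ as $B\to\infty$.

## IV. Theoretical Analysis

Theorem 1 of [1] assumes $|x_k|\le B$ and large $L$, and conditions on the event that no count equals $0$ or $L$. It bounds both the excess bias and the excess standard deviation by a multiple of $K\log L/\sqrt L$. Our first result keeps only the boundedness hypothesis.

*Assumption (1).* $|x_k|\le B$ for all $k$.

**Theorem 1 (Univariate Case).** *Fix $0<c<\mathcal E(0)$. There are normalized seeds, one for each $L\ge1$, and a constant $C=C(B,c)$ with the following property. Put $\theta=\sqrt{K/P}\,e^{-cL}$ and $\bar S=\mathbb ES^{\sf mt}$. Under Assumption (1), for all $K,P,L,\omega$ and all orthonormal tapers,*

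$$
|\mathbb E\widehat S^{\sf mt}-\mathbb ES^{\sf mt}|\le\epsilon_1:=C\big(1+\sqrt{\bar S}+\theta\big)\,\theta,\tag{4}
$$

$$
\|\widehat S^{\sf mt}-S^{\sf mt}\|_2\le\epsilon_2:=C\big(1+\sqrt{\bar S}+\theta\big)\Big(\theta+\frac1{\sqrt{PL}}\Big).\tag{5}
$$

*Consequently,*

$$
|\operatorname{bias}(\widehat S^{\sf mt})|\le\epsilon_1+|\operatorname{bias}(S^{\sf mt})|,\qquad\operatorname{Var}(\widehat S^{\sf mt})\le\Big\{\epsilon_2+\sqrt{\operatorname{Var}(S^{\sf mt})}\Big\}^2.
$$

*If $c<c_B$, the harmonic seed can be used.*

*Proof.* See Appendix B. ∎

**Remark.** We always have $\bar S\le B^2K/P$. Hence $\epsilon_1=O((K/P)e^{-cL})$ and $\epsilon_2=O((K/P)e^{-cL}+\sqrt K/(P\sqrt L))$, and both improve on the order $K\log L/\sqrt L$. For a centered process with bounded PSD, $\bar S$ is bounded, and logarithmically many trials make both terms vanish.

**Corollary 1 (Multivariate Case).** *Suppose that two latent processes satisfy Assumption (1) and that all their spikes are conditionally independent. Form the multitaper cross-spectral estimate from $g(n_{k,1})$ and $g(n_{k,2})$. It satisfies (4) and (5) relative to the direct cross-spectral estimate, with $\bar S$ the larger of the two values of $\mathbb ES^{\sf mt}$.*

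*Proof.* See Appendix B. ∎

To discuss optimality, we fix a class of processes and require the tapers to be localized in frequency.

*Assumption (2).* The process is centered and strictly stationary, with a continuous PSD bounded by a fixed $S_0\ge2B^2$.

*Assumption (3).* We have $K\ge40P$, and the window $U(t)=\frac1P\sum_p|\sum_k\nu_k^{(p)}e^{-itk}|^2$ satisfies

$$
\frac1{2\pi}\int_{|t|\le2\pi P/K}U(t)\,dt\ge\frac12.
$$

The window condition holds for discrete prolate spheroidal tapers with time-bandwidth product $\xi\le P$ whose eigenvalues average at least $1/2$. Define the minimax excess error

$$
\mathcal R=\inf_{\widehat S}\ \sup\ \|\widehat S-S^{\sf mt}\|_2.
$$

The infimum is over all estimators. Here and below, the supremum is over processes satisfying Assumptions (1) and (2).

**Theorem 2 (Sharp Threshold).** *Let $L^*=\log K/(2\mathcal E(0))$ and fix $\eta\in(0,1)$. Under Assumption (3), the following hold with positive constants $c',C',\eta'$ depending only on $B,S_0,\eta$.*

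*(a) If $L\ge(1+\eta)L^*$, then*

$$
\frac{c'}{\sqrt{PL}}\le\mathcal R\le\frac{C'}{\sqrt{PL}},
$$

*and the estimator (2) attains the upper bound.*

*(b) If $L\le(1-\eta)L^*$ and $K$ is large, then $\mathcal R\ge c'\min\{1,K^{\eta'}/\sqrt P\}$.*

*(c) For every $L$ and every estimator,*

$$
\sup|\mathbb E\widehat S-\mathbb ES^{\sf mt}|\ge c'\min\big\{1,\sqrt{K/P}\,e^{-G_BL}/L^2\big\}.
$$

*Proof.* See Appendix C. ∎

**Remark.** Above $L^*$, the excess error is negligible on the scale $P^{-1/2}$ of the direct estimate. Below $L^*$, no estimator achieves this. The threshold does not depend on $P$. For $B\ge\log3$, it says that the expected count per bin at the lowest firing rate must be of order $\log K$. Part (c) shows that the form $\sqrt{K/P}\,e^{-cL}$ of the bias in (4) is unavoidable.

We next describe the whole logarithmic regime.

**Theorem 3 (Exact Exponent).** *Let $K\to\infty$ under Assumption (3), with $P=K^{\kappa+o(1)}$ and $L=(\gamma+o(1))\log K$, where $0\le\kappa<1$ and $\gamma>0$. Put $a(0)=0$, and $a(v)=\max\{0,\gamma\mathcal E(v)-\frac{1-\kappa}2\}$ for $v>0$. Then*

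$$
\min\{\mathcal R,1\}=K^{-\alpha+o(1)},\qquad\alpha=\inf_{v,v'\ge0}\max\Big\{a(v)+a(v'),\ \frac\kappa2-\gamma(v+v')\Big\}.\tag{6}
$$

**Corollary 2 (Vanishing Excess Error).** *In the setting of Theorem 3, $\mathcal R\to0$ if $\gamma\mathcal E(\frac\kappa{4\gamma})>\frac{1-\kappa}2$, and $\liminf\mathcal R>0$ if the opposite strict inequality holds.*

*If $\kappa\ge2v_B/(G_B+2v_B)$, this transition occurs at*

$$
L\sim\frac{\log(K/P)}{2\log\coth(B/4)},
$$

*and $\alpha=\gamma G_B-\frac{1-\kappa}2$ for $\frac{1-\kappa}{2G_B}\le\gamma\le\frac1{2G_B+4v_B}$.*

*Proof of Theorem 3 and Corollary 2.* See Appendix D. ∎

For every $B\le4$, the explicit case includes $P\asymp K^{4/5}$, the usual choice for twice differentiable spectra [3].

Finally, we sharpen the analysis of the estimator in [1] itself. Let $\widehat S^{\sf pl}$ be the multitaper estimate of $\operatorname{logit}(n_k/L)$, with the value $0$ used when $n_k\in\{0,L\}$.

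**Proposition 2 (Plug-in Estimator).** *Under Assumption (1), $\widehat S^{\sf pl}$ satisfies (4) and (5) with $\theta=\sqrt{K/P}/L$. Under Assumption (3) and for large $L$,*

$$
\sup\,(\mathbb E\widehat S^{\sf pl}-\mathbb ES^{\sf mt})\ge\frac{c'K}{PL^2}-\frac{C'}L,
$$

*where $c',C'>0$ depend only on $B$.*

*Proof.* See Appendix E. ∎

Thus, as $L\to\infty$, the worst-case excess error of the plug-in estimator vanishes exactly when $L\gg\sqrt{K/P}$. A different estimator is needed to reach the logarithmic regime.

## V. Concluding Remarks

Logarithmically many spiking trials are necessary and sufficient to reproduce the multitaper spectrum of a bounded latent process to within its own fluctuations. We located the threshold and found the minimax error exponent below it.

The constant $\mathcal E(0)$ is characterized by (3) and bounded in Proposition 1, but we have no closed form for it. The optimal seeds require knowledge of $B$, whereas the harmonic seed does not. Theorem 1 needs no stationarity, so it applies window by window to quasi-stationary data. We have not analyzed the state-space smoothing across windows used in [1].

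## Appendix A: Proof of Proposition 1

We use two classical facts about a polynomial $Q$ of degree at most $N$.

- *Markov's inequality.* On an interval of length $h$, $\max|Q'|\le2N^2\max|Q|/h$.
- *Chebyshev's inequality.* For $t\ge1$, $|Q(t)|\le T_N(t)\max_{[-1,1]}|Q|$, where $T_N(\frac{u+1/u}2)=\frac{u^N+u^{-N}}2$.

**Existence and concavity.** The harmonic seed has $\beta=s^2\le2e^{-c_BN}$. Hence (3) is feasible for all large $N$, with $\beta_N(v)\le2e^{-c_BN}$. Since $Q_r(1)=1$, Chebyshev's inequality gives, for every seed,

$$
\beta(r)\ge1/T_N(1/\tau)\ge q^N.\tag{7}
$$

Given seeds $r_1,r_2$ of orders $N_1,N_2$, let $j_1,j_2$ be independent binomial counts of these orders with a common success probability. The function

$$
r(j)=\mathbb E[r_1(j_1)r_2(j_2)\mid j_1+j_2=j]
$$

does not depend on that probability, and is a seed of order $N_1+N_2$. It has $Q_r=Q_{r_1}Q_{r_2}$, and $s(r)\le s(r_1)s(r_2)$ by Jensen's inequality.

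Thus $\beta_N(v)$ is submultiplicative in $N$, and Fekete's lemma shows that the limit exists and equals the supremum. The same construction gives $\beta_{2N}(\frac{v+v'}2)\le\beta_N(v)\beta_N(v')$. So $\mathcal E$ is monotone and midpoint concave, hence concave and continuous. The bounds above give $c_B\le\mathcal E\le G_B$.

**The value for $v\ge v_B$.** For even $N$, take the seed with $Q_r=T_N(t/\tau)/T_N(1/\tau)$, where $t=2\lambda-1$. Then $\beta(r)\le2q^N$.

For complex $t=\tau(u+1/u)/2$ with $|u|\ge1$, we have $|Q_r|\le2(q|u|)^N$. Put $z=\lambda/(1-\lambda)$. The function $y\mapsto|t+y|+|t-y|$ is even and convex on $\mathbb R$, so

$$
\frac{\tau|u|}2\le\frac{|t+\tau|+|t-\tau|}2\le\frac{|t+1|+|t-1|}2=\frac{1+|z|}{|1+z|}.
$$

Since $2q/\tau=e^{v_B}$, it follows that

$$
\Big|\sum_j\binom Njr(j)z^j\Big|=|1+z|^N|Q_r|\le2e^{v_BN}(1+|z|)^N.
$$

For $0<j<N$, apply Cauchy's estimate on $|z|=j/(N-j)$ and use $b_{N,j}(j/N)\ge1/(N+1)$. This gives $|r(j)|\le2(N+1)e^{v_BN}$. Hence $\mathcal E(v)=G_B$ for $v>v_B$, and at $v_B$ by continuity. Concavity between $v\downarrow-c_B/2$ and $v=v_B$ yields the lower bound on $\mathcal E(0)$.

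**The upper bound.** Let $B\ge\log3$ and $\lambda_0=\lambda(-B)\le1/4$, so that $[\lambda_0,3\lambda_0]\subset\mathcal I$. For complex $\lambda$, the Cauchy–Schwarz inequality gives

$$
|Q_r(\lambda)|\le s(r)\Big(\sum_j\frac{|b_{N,j}(\lambda)|^2}{b_{N,j}(\lambda_0)}\Big)^{1/2}=s(r)\Big(1+\frac{|\lambda-\lambda_0|^2}{\lambda_0(1-\lambda_0)}\Big)^{N/2}.
$$

Substitute $\lambda=2\lambda_0+\lambda_0(u+1/u)/2$. On $|u|=1$ we have $|Q_r|\le\beta(r)$. On $|u|=(2+\sqrt3)^2$ we have $|\lambda-\lambda_0|\le8\lambda_0$, so $|Q_r|\le s(r)\exp(32Ne^{-B})$.

The point $\lambda=0$, where $Q_r=1$, lies on $|u|=2+\sqrt3$. Hadamard's three-circles theorem therefore gives $1\le\beta(r)s(r)\exp(32Ne^{-B})$, and so $\mathcal E(0)\le32e^{-B}$. ∎

## Appendix B: Proof of Theorem 1 and Corollary 1

From now on, $C$ and $c'$ denote positive constants that may change between occurrences. They never depend on $K,P,L,\omega$ or the tapers.

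**Lemma 1.** *Every seed can be replaced by a normalized seed without increasing $\beta$ or $s$. For a normalized seed of order $N=L+1$ and $|x|\le B$, the functions (1) satisfy*

$$
|\mathbb E_xg-x|+|\mathbb E_xf-x^2|\le CN^3\beta,\qquad\operatorname{Var}_xg+\operatorname{Var}_xf\le C(L^{-1}+N^4s^2).
$$

*Proof.* Averaging $r(j)$ with $r(N-j)$ makes $r$ symmetric, and by convexity does not increase $\beta$ or $s$. Let $\lambda_1\in[0,1/2]$ then maximize $|Q_r|$ over $[0,1]$, so that $|Q_r(\lambda_1)|\ge1$.

Flip each of the $N$ trials independently with probability $\lambda_1$. Let $\tilde r(j)$ be the expectation of $r$ at the new count, given the old count $j$, divided by $Q_r(\lambda_1)$. Then

$$
Q_{\tilde r}(\lambda)=Q_r\big(\lambda_1+(1-2\lambda_1)\lambda\big)/Q_r(\lambda_1),
$$

so $\tilde r$ is a normalized seed. The affine map sends $\mathcal I$ into itself. Hence $\beta$ does not increase, and by Jensen's inequality neither does $s$.

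Next, direct computation gives $L\lambda(1-\lambda)\,b_{L-1,j-1}\,w_j=b_{N,j}$ for $1\le j\le L$. Combine this with $d\lambda/dx=\lambda(1-\lambda)$, and with the Efron–Stein inequality over the $L$ trials. For any $u$ vanishing at $0$ and $N$, we obtain

$$
\frac d{dx}\mathbb E_x\mathcal Ju=\sum_ju(j)b_{N,j},\qquad\operatorname{Var}_x\mathcal Ju\le\sum_{j=1}^Lw_ju(j)^2b_{N,j}.\tag{8}
$$

We have $w_j\le2$. Also, the inequality $1/j\le2/(j+1)$ gives

$$
\sum_{j=1}^Lw_jb_{N,j}\le\frac{2}{(N+1)\lambda(1-\lambda)}\le \frac CL\quad\text{on }\mathcal I.
$$

For $g$, (8) yields $\frac d{dx}\mathbb E_xg=1-Q_r$. Therefore $|\mathbb E_xg-x|\le B\beta$ and $\operatorname{Var}_xg\le C/L+4s^2$. Markov's inequality on $[0,1]$ gives $|1-Q_r(\lambda)|\le2N^2(1-\lambda)$. Letting $x\to\infty$, we get

$$
|g(L)|=\Big|\int_{1/2}^1\frac{1-Q_r(\lambda)}{\lambda(1-\lambda)}d\lambda\Big|\le2N^2.
$$

For $f$, note that $\bar g$ is the conditional expectation of $g$, evaluated on the first $L$ of $N$ trials, given the total count. It thus has the same mean as $g$ and no larger variance. By Markov's inequality on $\mathcal I$,

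$$
\Big|\sum_j\Big(\frac{2j}N-1\Big)r(j)b_{N,j}\Big|=\Big|(2\lambda-1)Q_r+\frac2N\lambda(1-\lambda)Q_r'\Big|\le\Big(1+\frac N\tau\Big)\beta.
$$

So $|\frac d{dx}(\mathbb E_xf-x^2)|\le CN^3\beta$, and integration from $0$ bounds the bias.

Finally, write $u=x+(\bar g-x)-g(L)(2j/N-1)r$ in (8). This gives

$$
\operatorname{Var}_xf\le C/L+24(\operatorname{Var}_xg+B^2\beta^2)+24g(L)^2s^2.
$$

Since $\beta\le s$, the lemma follows. ∎

The matrix $M$ is positive semidefinite, with $\operatorname{tr}M=1$ and $\|M\|\le1/P$. Hence $\|M\|_F^2\le1/P$. Let $M^\circ$ be $M$ with its diagonal set to zero, and define the norm $\|y\|_*=(y^\top My)^{1/2}+\|y\|_\infty$. Treating $M$ and its diagonal separately gives

$$
|y^\top M^\circ z|\le\|y\|_*\|z\|_*,\qquad\|M^\circ y\|\le\frac{\|y\|_*}{\sqrt P},\qquad\|y\|_*\le2\sqrt{K/P}\,\|y\|_\infty.\tag{9}
$$

**Lemma 2.** *Let $(V_k,V_k')$, $1\le k\le K$, be independent pairs with means $(y_k,z_k)$ and standard deviations at most $(\sigma,\sigma')$. Then $V^\top M^\circ V'$ has mean $y^\top M^\circ z$ and standard deviation at most*

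$$
P^{-1/2}\big(\sigma\|z\|_*+\sigma'\|y\|_*+\sqrt2\sigma\sigma'\big).
$$

*The sum $\sum_kM_{kk}V_k$ has standard deviation at most $\sigma/\sqrt P$.*

*Proof.* Write $V=y+e$ and $V'=z+e'$. The two linear terms are bounded by (9). The term $e^\top M^\circ e'$ has mean zero and second moment

$$
\sum_{k\ne l}M_{kl}^2\big(\mathbb Ee_k^2\,\mathbb Ee_l'^2+\mathbb Ee_ke_k'\,\mathbb Ee_le_l'\big)\le2\sigma^2\sigma'^2/P.
$$

The last claim follows from $\sum_kM_{kk}^2\le1/P$. ∎

*Proof of Theorem 1.* By continuity, choose $v\in(-c_B/2,0)$ with $\mathcal E(v)>c$. For large $L$, take a normalized minimizer in (3). For the remaining $L$, take the harmonic seed. By Lemma 1, both $g$ and $f$ have bias at most $Ce^{-cL}$ and variance at most $C/L$. If $c<c_B$, the harmonic seed has these properties for all $L$.

Condition on $x$, and write the mean of $(g(n_k))_k$ as $x+b$. By (9), $\|b\|_*\le C\theta$, and

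$$
\big|\mathbb E[\widehat S^{\sf mt}\mid x]-S^{\sf mt}\big|\le2\|b\|_*\|x\|_*+\|b\|_*^2+Ce^{-cL}\le C\theta(1+\|x\|_*+\theta).
$$

By Lemma 2, the conditional standard deviation of $\widehat S^{\sf mt}$ is at most $C(1+\|x\|_*+\theta)/\sqrt{PL}$. Since $(\mathbb E\|x\|_*^2)^{1/2}\le\sqrt{\bar S}+B$, we obtain (4) and (5). The bias and variance bounds follow from the triangle inequality. ∎

*Proof of Corollary 1.* The direct cross-spectral estimate is the bilinear form with matrix $H_{kl}=\frac1P\sum_p\nu_k^{(p)}\nu_l^{(p)}e^{-i\omega(k-l)}$. The matrix $PH$ is an orthogonal projection of rank $P$, and $\operatorname{Re}H=M$. Therefore $\|H\|_F^2=1/P$, and (9) holds for real vectors with $H$ or $H^\top$ in place of $M^\circ$.

The two noise vectors are conditionally independent, so Lemma 2 holds for $H$ without removing the diagonal. The preceding proof now applies. ∎

## Appendix C: Proof of Theorem 2

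For a signed measure $\zeta$ on $[-B,B]$, let $\hat\zeta(n)=\int b_{L,n}(\lambda(x))\,d\zeta(x)$. A *$(d,\sigma)$-pair* consists of an even probability measure $\mu$ and an odd signed measure $\zeta$ on $[-B,B]$ such that

$$
|\zeta|\le\mu,\qquad\int x\,d\zeta=d,\qquad\sum_n\frac{\hat\zeta(n)^2}{\hat\mu(n)}\le\frac{d^2}{\sigma^2}.
$$

Scaling $\zeta$ down reduces $d$ and preserves $\sigma$. The measures $(\delta_B\pm\delta_{-B})/2$ form a $(B,B)$-pair, which we call the *elementary pair*.

**Lemma 3.** *Fix $v,\varepsilon>0$. For large $L$ there is a pair with*

$$
d=\tfrac12e^{-(\mathcal E(v)+\varepsilon)L},\qquad \sigma=e^{vL}/\sqrt2.
$$

*For every $L$ there is a pair with $d=\tau q^N/(8N^2)$ and $\hat\zeta=0$, where $N=L+1$.*

*Proof.* For $\phi:\{0,\dots,L\}\to\mathbb R$, let $D(\phi)=\max_{|x|\le B}|\mathbb E_x\phi-x|$ and $W(\phi)=\max_{|x|\le B}(\mathbb E_x\phi^2)^{1/2}$. Define a seed by

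$$
r(j)=1-\frac{\phi(j)-\phi(j-1)}{w_j},\qquad 1\le j\le L.
$$

By (8), $\frac d{dx}(\mathbb E_x\phi-x)=-Q_r$. By Markov's inequality, $Q_r$ has constant sign and modulus at least $\beta(r)/2$ on a subinterval of $\mathcal I$ of length $\tau/(4N^2)$. In the variable $x$, this subinterval has length at least $\tau/N^2$. Hence

$$
D(\phi)\ge\tau\beta(r)/(4N^2).\tag{10}
$$

For $1\le j\le L$ we have $1/w_j\le N/4$ and $b_{N,j}\le N\min\{b_{L,j},b_{L,j-1}\}$. It follows that $s(r)\le1+N^{3/2}W(\phi)$.

Choose $v'>v$ with $\mathcal E(v')<\mathcal E(v)+\varepsilon$, and let $L$ be large. If $W(\phi)<e^{vL}$, then $s(r)\le e^{v'N}$. Proposition 1 then gives $\beta(r)\ge e^{-\mathcal E(v')N}$, and (10) gives $D(\phi)\ge2d$. So, with $h=2de^{-vL}$, every $\phi$ satisfies

$$
2d\le D(\phi)+hW(\phi)=\max_{\zeta_0,\mu_0}\Big\{\int(x-\mathbb E_x\phi)\,d\zeta_0+h\Big(\sum_n\hat\mu_0(n)\phi(n)^2\Big)^{1/2}\Big\}.
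$$

The maximum is over signed measures $\zeta_0$ of total variation $\|\zeta_0\|\le1$ and probability measures $\mu_0$.

We now dualize as in [17]. The expression in braces is convex and continuous in $\phi$. It is concave and continuous in $(\zeta_0,\mu_0)$, which ranges over a weak-* compact convex set. By Sion's minimax theorem, a single $(\zeta_0,\mu_0)$ makes it at least $2d$ for all $\phi$. Taking $\phi=0$, and then arbitrarily large multiples of any $\phi$, shows that

$$
\int x\,d\zeta_0\ge2d,\qquad\sum_n\hat\zeta_0(n)^2/\hat\mu_0(n)\le h^2.
$$

By symmetry and joint convexity, both inequalities persist when $\zeta_0$ is replaced by its odd part and $\mu_0$ by its even part. Scale $\zeta_0$ down so that the first is an equality, and set

$$
\zeta=\zeta_0/2,\qquad \mu=|\zeta_0|/2+(1-\|\zeta_0\|/2)\mu_0.
$$

Since $\mu\ge\mu_0/2$, we get $\sum\hat\zeta^2/\hat\mu\le h^2/2=d^2/\sigma^2$.

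For the second claim, (7) and (10) give $D(\phi)\ge\tau q^N/(4N^2)$ for all $\phi$. Repeat the argument with $h=0$. ∎

Put $\ell=\lfloor K/(2P)\rfloor$, so that $\ell\ge20$ and $\ell\ge K/(4P)$. Let $\Gamma(h)=(1-|h|/\ell)_+\cos(\omega h)$. Its Fourier transform is $\frac12(F(t-\omega)+F(t+\omega))$, where $F$ is the Fejér kernel. We have $0\le F\le\ell$, and $F(t)\ge4\ell/\pi^2$ for $|t|\le\pi/\ell$. Assumption (3) therefore gives

$$
\Lambda:=\sum_{k\ne l}M_{kl}\Gamma(k-l)\ge\frac1{4\pi}\int_{-\pi}^{\pi}F(t)U(t)\,dt-1\ge\frac\ell{\pi^2}-1\ge\frac\ell{20}.\tag{11}
$$

**Lemma 4.** *Suppose that $(d_i,\sigma_i)$-pairs $(\mu_i,\zeta_i)$, $i=1,2$, satisfy $0<A_i:=d_i\sqrt\ell\le B$. If $\sigma_1\sigma_2$ exceeds a constant depending only on $B$, then*

$$
\mathcal R\ge c'\min\big\{A_1A_2,\ \sigma_1\sigma_2/\sqrt P\big\}.
$$

*Proof.* **Construction.** Partition $\mathbb Z$ into blocks of length $\ell$ with a uniformly random offset. Independently, draw a uniform phase $\varphi$ and independent uniform labels $i_k\in\{1,2\}$. Let $Z$ collect the offset, phase and labels.

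Give each block, independently, a pair of uniform signs with correlation $\rho\in[0,1]$. Let $s_k$ be sign number $i_k$ of the block containing $k$. Given all these variables, draw the $x_k$ independently from

$$
\mu_{i_k}+s_k\cos(\omega k+\varphi)\,\zeta_{i_k}.
$$

The process is bounded by $B$, centered and strictly stationary. Its variance does not depend on $\rho$. Its covariance at lag $h\ne0$ is

$$
\tfrac18(d_1^2+d_2^2+2\rho d_1d_2)\,\Gamma(h).
$$

Its PSD is therefore continuous and at most $B^2+B^2/2\le S_0$. Write $\mathbb E^\rho$ for the corresponding expectation. By (11),

$$
\mathbb E^\rho S^{\sf mt}-\mathbb E^0S^{\sf mt}=\rho d_1d_2\Lambda/4\ge\rho A_1A_2/80.\tag{12}
$$

**Distance between the observations.** Fix $Z$ and one block. Let $F_i^\pm$ be the law of the observed counts with label $i$ in that block, given their sign. Put $\bar F_i=(F_i^++F_i^-)/2$ and $\Delta_i=(F_i^+-F_i^-)/2$. The counts of the block have law $\bar F_1\otimes\bar F_2+\rho\,\Delta_1\otimes\Delta_2$.

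The squared Hellinger distance is subadditive over products, so

$$
\sum\frac{\Delta_i^2}{\bar F_i}\le\sum\Big(\sqrt{F_i^+}-\sqrt{F_i^-}\Big)^2\le2\ell\sum_n\frac{\hat\zeta_i(n)^2}{\hat\mu_i(n)}\le\frac{2A_i^2}{\sigma_i^2}.
$$

Choose $\rho=\min\{1,\sigma_1\sigma_2/(5\sqrt PA_1A_2)\}$, and put $t=\sqrt P\rho A_1A_2/(\sigma_1\sigma_2)\le1/5$. At most $6P$ blocks are observed, and they are independent given $Z$. Hence, given $Z$, the $\chi^2$ divergence of the law of the counts under $\rho$ from their law under $0$ is at most

$$
(1+4t^2/P)^{6P}-1\le(7t)^2.\tag{13}
$$

**Fluctuation of the target.** Let $\rho=0$ and fix $Z$. Given the vector $\varsigma$ of independent signs, the mean of $x$ is $y=Y\varsigma$. The columns of $Y$ have disjoint supports and norms at most $B$.

Since $\zeta_i$ is odd, the conditional variance of $x_k$ does not depend on $\varsigma$. Thus $\mathbb E^0[S^{\sf mt}\mid Z,\varsigma]$ equals $\varsigma^\top Y^\top MY\varsigma$ plus a function of $Z$. Its variance given $Z$ is at most $2\|Y^\top MY\|_F^2\le2B^4/P$.

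By Lemma 2, the variance of $S^{\sf mt}$ given $(Z,\varsigma)$ is at most $C(1+\|y\|_*^2)/P$. Also, $\mathbb E^0[\|y\|_*^2\mid Z]\le2\operatorname{tr}(Y^\top MY)+2B^2\le4B^2$. Together these give

$$
\operatorname{Var}^0(S^{\sf mt}\mid Z)\le C/P.\tag{14}
$$

**Conclusion.** For any estimator, let $e_\rho(Z)^2=\mathbb E^\rho[(\widehat S-S^{\sf mt})^2\mid Z]$. By (13), (14) and the Cauchy–Schwarz inequality,

$$
\big|\mathbb E^\rho[\widehat S\mid Z]-\mathbb E^0[\widehat S\mid Z]\big|\le7t\big(e_0(Z)+C/\sqrt P\big).
$$

Replacing $\widehat S$ by $S^{\sf mt}$ on the left costs at most $e_\rho(Z)+e_0(Z)$. Average over $Z$, use (12), and take the infimum over estimators. This gives

$$
\frac{\rho A_1A_2}{80}\le4\mathcal R+\frac{C\rho A_1A_2}{\sigma_1\sigma_2}.
$$

For large $\sigma_1\sigma_2$ we obtain $\mathcal R\ge c'\rho A_1A_2$, which is the claim. ∎

**Lemma 5.** *Under Assumption (3), $\mathcal R\ge c'/\sqrt{PL}$ for all $L$.*

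*Proof.* Let the $x_k$ be independent with density $B^{-1}\cos^2(\pi x/(2B))$ on $[-B,B]$, and denote their variance by $V$. Put $\tilde x_k=\mathbb E[x_k\mid n_k]$ and $V'=\mathbb E(x_k-\tilde x_k)^2\le V$.

The van Trees inequality [20] bounds the Bayes risk below by the reciprocal of the sum of the mean Fisher information and the prior information. Here it gives $V'\ge(L/4+\pi^2/B^2)^{-1}$.

The error of the Bayes estimator of $S^{\sf mt}$ is

$$
\sum_{k\ne l}M_{kl}(x_kx_l-\tilde x_k\tilde x_l)+\sum_kM_{kk}\big(x_k^2-\mathbb E[x_k^2\mid n_k]\big).
$$

Since $x_k$ and $\tilde x_k$ are centered, the two sums are uncorrelated. The first has second moment

$$
2\|M^\circ\|_F^2\big(V^2-(V-V')^2\big)\ge2\|M^\circ\|_F^2\,VV'.
$$

Finally, (11) and the Cauchy–Schwarz inequality give $\|M^\circ\|_F^2\ge\Lambda^2/(2K\ell)\ge1/(3200P)$. ∎

*Proof of Theorem 2.* (a) The lower bound is Lemma 5. For the upper bound, apply Theorem 1 with $\mathcal E(0)/(1+\eta)<c<\mathcal E(0)$. Since $\sqrt K\le e^{\mathcal E(0)L/(1+\eta)}$, we have $\theta\le C/\sqrt{PL}$. Moreover $\bar S\le S_0$, so (5) gives the claim.

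(b) An estimator may ignore trials, so $\mathcal R$ is nonincreasing in $L$. We may thus take $L=\lfloor(1-\eta)L^*\rfloor$. Choose $v,\varepsilon>0$ with $(1-\eta)(\mathcal E(v)+\varepsilon)\le(1-\eta/2)\mathcal E(0)$.

Lemma 3 gives a pair with $d\ge\frac12K^{-1/2+\eta/4}$ and with $\sigma$ at least a positive power of $K$. Use it as the second pair in Lemma 4, scaled so that

$$
A_2=\min\{B,d\sqrt\ell\}\ge c'\min\{1,K^{\eta/4}/\sqrt P\}.
$$

As the first pair, use the elementary pair scaled to $A_1=B$. Lemma 4 gives the claim.

(c) In the construction of Lemma 4, use the elementary pair with $A_1=B$, and the second pair of Lemma 3 with $A_2=\min\{B,\sqrt\ell\,\tau q^N/(8N^2)\}$. Then $\Delta_2=0$, so the counts have the same law for $\rho=0$ and $\rho=1$. By (12), $|\mathbb E\widehat S-\mathbb ES^{\sf mt}|\ge A_1A_2/160$ for one of these two processes. ∎

## Appendix D: Proof of Theorem 3 and Corollary 2

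*Proof of Theorem 3.* **Lower bound.** To $v>0$ associate the first pair of Lemma 3, scaled down if necessary so that $A=d\sqrt\ell\le B$. To $v=0$ associate the elementary pair, scaled to $A=B$. In both cases,

$$
A\ge K^{-a(v)-\gamma\varepsilon+o(1)},\qquad\sigma=K^{\gamma v+o(1)}.
$$

If $v+v'>0$, Lemma 4 gives

$$
\mathcal R\ge K^{-\max\{a(v)+a(v'),\ \kappa/2-\gamma(v+v')\}-2\gamma\varepsilon+o(1)}.
$$

If $v=v'=0$, Lemma 5 gives the same bound. Since $v,v'$ and $\varepsilon$ are arbitrary, $\mathcal R\ge K^{-\alpha+o(1)}$. This also completes the proof when $\alpha=0$.

**Choice of levels.** Suppose $\alpha>0$, and let $v_0=\sup\{v\ge0:a(v)=0\}$. This is finite, since otherwise $\alpha=0$. We have $a(v_0)=0$, and $a(v)=\gamma\mathcal E(v)-\frac{1-\kappa}2$ for $v>v_0$.

Fix $\varepsilon>0$ and put $v_j=v_0+j\varepsilon$. Call an index pair $(i,j)$ with $i,j\ge1$ *retained* if

$$
\kappa/2-\gamma(v_{i-1}+v_{j-1})\ge\alpha.
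$$

By (6), every other index pair satisfies

$$
a(v_{i-1})+a(v_{j-1})\ge\alpha.\tag{15}
$$

In particular, $(1,1)$ is retained. Let $m$ be the largest $j$ for which $(1,j)$ is retained. Then all retained indices are at most $m$, and

$$
a(v_m)\ge\alpha,\qquad\gamma v_m\le\kappa/2-\alpha+\gamma\varepsilon.\tag{16}
$$

**The estimator.** For $1\le j\le m$, build $g_j,f_j$ from a normalized minimizer of (3) at level $v_j$. By Lemma 1, their biases are at most $K^{-\gamma\mathcal E(v_j)+o(1)}$, and their standard deviations are at most $K^{\gamma v_j+o(1)}$. With $g_0=0$ and $h_j=g_j-g_{j-1}$, define

$$
\widetilde S=\sum_{(i,j)\text{ retained}}\ \sum_{k\ne l}M_{kl}h_i(n_k)h_j(n_l)+\sum_kM_{kk}f_m(n_k).
$$

**Its error.** Condition on $x$. For $j\le m$, let $y_j$ be the mean of the vector $(h_j(n_k))_k$, and let $y_{m+1}=x-\sum_{j\le m}y_j$. By (9),

$$
\|y_1\|_*\le\|x\|_*+K^{o(1)},\qquad\|y_j\|_*\le K^{-a(v_{j-1})+o(1)}\quad(2\le j\le m+1).
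$$

Since $x^\top M^\circ x=\sum_{i,j\le m+1}y_i^\top M^\circ y_j$, the error $\widetilde S-S^{\sf mt}$ consists of three kinds of terms.

1. A retained pair contributes a conditionally centered term. By Lemma 2, its standard deviation is at most
$$K^{\gamma(v_i+v_j)-\kappa/2+o(1)}(1+\|x\|_*)\le K^{-\alpha+2\gamma\varepsilon+o(1)}(1+\|x\|_*).$$
2. Any other pair contributes $-y_i^\top M^\circ y_j$, and at most one of its indices equals $1$. By (9) and (15), this term has modulus at most $K^{-\alpha+o(1)}(1+\|x\|_*)$.
3. By (16) and Lemma 2, the diagonal term has bias at most $K^{-\alpha+o(1)}$ and standard deviation at most $K^{-\alpha+\gamma\varepsilon+o(1)}$.

The number of terms does not depend on $K$, and $\mathbb E\|x\|_*^2\le2S_0+2B^2$. Thus $\mathcal R\le K^{-\alpha+2\gamma\varepsilon+o(1)}$ for every $\varepsilon>0$, which proves (6). ∎

*Proof of Corollary 2.* For $\kappa=0$, the first statement follows from Theorem 2. Let $\kappa>0$ and $\bar v=\kappa/(4\gamma)$.

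Suppose $\gamma\mathcal E(\bar v)>\frac{1-\kappa}2$. Choose $v^*\in(0,\bar v)$ with $a(v^*)>0$. In (6), either one of $v,v'$ exceeds $v^*$, or $v+v'\le2v^*$. Hence $\alpha\ge\min\{a(v^*),\kappa/2-2\gamma v^*\}>0$, and $\mathcal R\to0$.

Suppose $\gamma\mathcal E(\bar v)<\frac{1-\kappa}2$. Choose $v>\bar v$ and $\varepsilon>0$ with $\gamma(\mathcal E(v)+\varepsilon)<\frac{1-\kappa}2$. Two copies of the pair in Lemma 3 can then be scaled to $A_1=A_2=B$, and they satisfy $\sigma_1\sigma_2/\sqrt P\to\infty$. Lemma 4 gives $\liminf\mathcal R>0$.

The function $\gamma\mapsto\gamma\mathcal E(\kappa/(4\gamma))$ is strictly increasing, because $\mathcal E$ is concave and $\mathcal E(0)>0$. Let $\gamma_0=(1-\kappa)/(2G_B)$. The condition $\kappa\ge2v_B/(G_B+2v_B)$ says that $\kappa/(4\gamma_0)\ge v_B$. By Proposition 1, the function then equals $\frac{1-\kappa}2$ at $\gamma_0$, which locates the transition.

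Finally, let $\gamma$ lie in the stated range, and put $\alpha_0=\gamma G_B-\frac{1-\kappa}2\ge0$. Taking $v=0$ and $v'\to\infty$ in (6) gives $\alpha\le\alpha_0$. Conversely, if $\max\{v,v'\}\ge v_B$, then $a(v)+a(v')\ge\alpha_0$. Otherwise, $\kappa/2-\gamma(v+v')\ge\kappa/2-2\gamma v_B\ge\alpha_0$. Hence $\alpha=\alpha_0$. ∎

## Appendix E: Proof of Proposition 2

Let $g(n)=\operatorname{logit}(n/L)$ for $0<n<L$, and $g(0)=g(L)=0$. Then $\widehat S^{\sf pl}$ is (2) with $f=g^2$.

We have $|g|\le\log L$. By Hoeffding's inequality, the event $|n/L-\lambda(x)|>\lambda(-B)/2$ has exponentially small probability. A Taylor expansion on its complement gives, uniformly for $|x|\le B$,

$$
\mathbb E_xg=x+\frac{\sinh x}L+O(L^{-3/2}),\qquad\mathbb E_xg^2=x^2+O(L^{-1}),\qquad\operatorname{Var}_xg+\operatorname{Var}_xg^2=O(L^{-1}).
$$

The proof of Theorem 1 therefore applies with $1/L$ in place of $e^{-cL}$.

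For the lower bound, let

$$
\zeta=\tfrac16\big(\delta_B-\delta_{-B}-2\delta_{B/2}+2\delta_{-B/2}\big),\qquad\mu=|\zeta|.
$$

Then $\int x\,d\zeta=0$ and $\int\sinh x\,d\zeta>0$. Hence $d':=\int\mathbb E_xg\,d\zeta\ge c'/L$ for large $L$.

Use $(\mu,\zeta)$ for both labels in the construction of Lemma 4, with $\rho=1$. The process $x_k$ is then white and satisfies Assumptions (1) and (2). The sequence $g(n_k)$ is centered, with covariance $d'^2\Gamma(h)/2$ at lag $h\ne0$. By (11),

$$
\mathbb E\widehat S^{\sf pl}-\mathbb ES^{\sf mt}=\frac{d'^2\Lambda}2+O(L^{-1})\ge\frac{c'K}{PL^2}-\frac{C'}L.\qquad∎
$$
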